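\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\norms}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cc}[1]{\mathbf{c}^{(#1)}}
\newcommand{\F}[1]{\mathcal{F}^{(#1)}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\lep}[1]{\overset{(#1)}{\le}}
\newcommand{\gep}[1]{\overset{(#1)}{\ge}}
\newcommand{\ep}[1]{\overset{(#1)}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Note on When the Workload of a Face Is Exponential under MaxWeight}
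\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under MaxWeight scheduling, the scaled workload of a face of the capacity region has the exponential limit of a single-server queue when the arrival rate approaches the relative interior of that face. In this note, we ask where else in the capacity region this approximation holds. We consider a fixed set of schedules and bounded i.i.d.\ arrivals with uniformly nondegenerate covariance. Let $\epsilon$ be the slack of the face, and let $\delta$ be the smallest slack of another face that shares a queue with it, capped at one. We first show that the Wasserstein error is $O(\epsilon/\delta)$ uniformly in the arrival rate, however loaded the remaining faces are. Then, we show that this order is exact under a geometric condition, which holds for strictly positive normals, for simple polytopes and for input-queued switches. For an arbitrary face, we give a necessary and sufficient condition for convergence. Along the way, we determine every mean queue length and the whole covariance matrix, up to constant factors and bounded additive terms. They are given by the gradient and the Hessian of the logarithmic barrier of the capacity region.
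\end{abstract}

\section{Introduction}
The MaxWeight policy was introduced in~\cite{te}. Its heavy-traffic behavior was analyzed in~\cite{stolyar} under complete resource pooling, which means that the arrival rate approaches a point lying on a single face of the capacity region. In this case, the queue-length vector collapses onto the normal of the face. Its component along the normal, called the workload of the face, behaves as a single-server queue. The exponential limit of the steady-state workload was obtained by the drift method in~\cite{es} and by the transform method in~\cite{transform}. Using Stein's method (see also~\cite{bdf,gw}), Zhou and Shroff~\cite{zs} bounded the Wasserstein error by $O(\epsilon\log\frac1\epsilon)$, where $\epsilon$ is the slack of the face. A logarithmic error bound for the mean was proved in~\cite{hvm}. In these results the limit point is fixed, and the constants blow up as it moves to the edge of the face.

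Less is known when several faces are nearly saturated. The drift method gives the limiting means of certain linear combinations of queue lengths~\cite{ms,mbs,nocrp}, but polynomial test functions do not in general determine the individual means~\cite{nocrp}. Limit distributions have been studied for particular systems under conditions on the variances~\cite{jm}. In these works, all vanishing slacks are of the same order. Widely separated slacks are the subject of multi-scale heavy traffic, where moment bounds and product-form limits are known for generalized Jackson networks~\cite{dgx,gcd} and for classes of reflected Brownian motions~\cite{gcdg}.

The distance studied in~\cite{zs}, however, is defined for every face and every stabilizable arrival rate. One may therefore fix the face and ask: \emph{for which arrival rates is its workload close to the single-server exponential law, and how close is it?} We answer this question for bounded i.i.d.\ arrivals with uniformly nondegenerate covariance, with no assumption on the relative sizes of the slacks. Let $\epsilon_k$ be the slack of face $k$. Let $\delta_k$ be the smallest slack of another face that shares a queue with it, capped at one.

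\begin{itemize}
\item For every face, the error is at most $C\epsilon_k/\delta_k$ (Theorem~\ref{thm:upper}). Thus, face $k$ need not be the only bottleneck, or even the main one. For a fixed limit point inside the face, this removes the logarithm in~\cite{zs}.
\item For the faces that we call regular, the error is also at least a constant times $\epsilon_k/\delta_k$ (Theorem~\ref{thm:order}). For example, the error for an input port of a switch has the order of its spare capacity divided by that of the busiest \emph{output} port.
\item For every face, convergence holds if and only if an explicit ratio of slacks tends to zero (Theorem~\ref{thm:iff}). For an irregular face, this can happen even when a face that shares a queue with it has a smaller slack.
\item Up to constant factors and bounded additive terms, the mean and covariance of the queue-length vector are the gradient and Hessian of $-\sum_j\log\epsilon_j$ (Theorem~\ref{thm:cov}).
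\end{itemize}

To our knowledge, no such two-sided bounds or criterion were known for MaxWeight. As in the load balancing theorem of~\cite{zs}, Stein's method reduces the problem to a cross term, the expected product of workload and lost service. Two further ideas are needed. For the upper bound, we replace the H\"older inequality of~\cite{zs,hvm} by a rational test function, which establishes state-space collapse on the rare event that service is lost. For the lower bounds, we tilt the arrival law at a bounded cost and steer the system so that it loses service while its workload is large.

Section~\ref{sec:model} gives the model and a state-space collapse result that holds at every scale. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:cov} introduces the change of measure and treats the mean and covariance. Section~\ref{sec:lower} establishes the exact order and the criterion. Auxiliary results are proved in the Appendix.

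\section{General model and preliminaries}
\label{sec:model}
There are $N$ queues in discrete time. The set of schedules $\mathcal S\subset\mathbb Z_+^N$ is finite, contains the unit vectors, and is closed under decreasing coordinates. In time-slot $t$, MaxWeight selects $\vv S(t)\in\arg\max_{\vv s\in\mathcal S}\inner{\Q(t)}{\vv s}$. Ties are broken by any fixed, possibly randomized, rule based on $\Q(t)$. Then the arrivals $\A(t)$ occur, and
\[
\Q(t+1)=(\Q(t)+\A(t)-\vv S(t))^+=\Q(t)+\A(t)-\vv S(t)+\vv U(t),
\]
where $\vv U(t)$ is the unused service. The departure vector $\vv D=\vv S-\vv U$ belongs to $\mathcal S$. The capacity region has an irredundant description
\[
\mathcal R=\text{Convex Hull}(\mathcal S)=\{\vv r\ge0:\inner{\cc j}{\vv r}\le b^{(j)},\ j=1,\dots,K\},
\]
where each $\cc j\ge0$ is a unit vector proportional to an integer vector. By \emph{face $j$} we mean $\F j=\{\vv r\in\mathcal R:\inner{\cc j}{\vv r}=b^{(j)}\}$, for $j\le K$.

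\begin{assumption}
\label{as}
The vectors $\A(t)\in\{0,\dots,A_{max}\}^N$ are i.i.d., with mean $\la\in\mathrm{Int}(\mathcal R)$ and covariance matrix $\Sigma\succeq\sigma_0^2\vv I$, where $\sigma_0>0$.
\end{assumption}

This assumption is in force throughout. Arrivals to different queues may be correlated. Positive constants $C$ and $\gamma$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, \emph{depend only on $\mathcal S$, $A_{max}$ and $\sigma_0$}. Any further dependence is shown by a subscript. Note that $\lambda_n\ge\sigma_0^2/A_{max}$ for all $n$.

Since $\norms{\Q}$ has bounded increments and uniformly negative drift outside a finite set, a stationary distribution exists, and every stationary distribution has finite moments of all orders~\cite{hajek,es}. We fix one. Unless an initial state is specified, all random variables are in steady state. For face $k$, define
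\[
\epsilon_k=b^{(k)}-\inner{\cc k}{\la},\qquad W_k=\inner{\cc k}{\Q},\qquad L_k=b^{(k)}-\inner{\cc k}{\vv D}\ge0.
\]
These are its slack, workload and lost service. Then
\begin{equation}
\label{eq:W}
W_k(t+1)=W_k(t)+X_k(t)+L_k(t),\qquad \ex{L_k}=\epsilon_k.
\end{equation}
Here $X_k(t)=\inner{\cc k}{\A(t)}-b^{(k)}$ is independent of $\Q(t)$, with mean $-\epsilon_k$ and variance $\sigma_k^2\ge\sigma_0^2$. Both $X_k$ and $L_k$ are bounded, and $L_k\ge\gamma$ whenever $\vv D\notin\F k$.

Let $Z_k$ be exponential with mean $\sigma_k^2/2$. The object of this note is
\[
d_k=d_W(\epsilon_kW_k,Z_k)=\sup_{h\in\mathrm{Lip}(1)}\left|\ex{h(\epsilon_kW_k)}-\ex{h(Z_k)}\right|.
\]

\begin{definition}
Faces $j$ and $k$ \emph{share a queue} if $\inner{\cc j}{\cc k}>0$. We write $j\sim k$ if this holds and $j\ne k$. With $\min\emptyset=\infty$, let
\[
\delta_k=1\wedge\min\{\epsilon_j:j\sim k\}.
\]
For a schedule $\vv s\in\mathcal S\setminus\F k$, let
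\[
\delta_k(\vv s)=1\wedge\min\{\epsilon_j:j\sim k,\ \vv s\in\F j\},\qquad p(\vv s)=\min\{\epsilon_i:\vv s\notin\F i\}.
\]
\end{definition}

Clearly, $\delta_k(\vv s)\ge\delta_k$ and $p(\vv s)\le\epsilon_k$.

We will use the dual of the MaxWeight problem. Write the sign constraints as $\cc{K+n}=-\vv e_n$ and $b^{(K+n)}=0$, and do not count them as faces. By linear programming duality, for each $\vv q\ge0$ we can fix weights $w_j=w_j(\vv q)\ge0$ such that, for all $\vv r$,
\begin{equation}
\label{eq:dual}
\vv q=\sum_{j=1}^{K+N}w_j\cc j,\qquad \max_{\vv s\in\mathcal S}\inner{\vv q}{\vv s-\vv r}=\sum_{j=1}^{K+N}w_j\left(b^{(j)}-\inner{\cc j}{\vv r}\right).
\end{equation}
Take $\vv q=\Q$ and $\vv r=\vv D$. The maximum then equals $\inner{\Q}{\vv U}$, which is at most $C$ since $U_n>0$ forces $Q_n<S_n$. Hence,
\begin{equation}
\label{eq:comp}
w_j(\Q)\le C\quad\text{whenever }\vv D\notin\F j.
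\end{equation}

The next two results replace the fixed limit point of the usual analysis. They are proved in Appendix~\ref{app:ssc}.

\begin{lemma}
\label{lem:hoff}
There are constants $\epsilon_0\in(0,1]$ and $H\ge1$, with $H\epsilon_0<\sigma_0^2/A_{max}$, such that the following holds. If some faces all have slack at most $x\le\epsilon_0$, then they have a common point $\bnu$ with positive coordinates and $\norms{\bnu-\la}\le Hx$.
\end{lemma}

\begin{proposition}[State-space collapse at scale $\ell$]
\label{prop:ssc}
For every $\ell\ge1$, there is a set of faces $J$ with
\[
\{j:\epsilon_j<\gamma/\ell\}\subseteq J\subseteq\{j:\epsilon_j<1/\ell\}
\]
for which the following hold. Let $\vv q_\parallel$ be the projection of $\vv q$ onto the cone generated by $\{\cc j:j\in J\}$. Let $\vv q_\perp=\vv q-\vv q_\parallel$ and $Y(\vv q)=(\norms{\vv q_\perp}^2+\ell^2)^{1/2}$, and write $Y=Y(\Q)$.
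\begin{enumerate}[(a)]
\item Some point of $\mathcal R$ with positive coordinates lies on the faces in $J$ and on no other face.
\item $\sum_{j\notin J}w_j(\vv q)\le CY(\vv q)$, where the sum includes the sign constraints.
\item The one-slot increment satisfies $|\Delta Y|\le C$ and $\ex{\Delta Y\mid\Q}\le C/Y-\gamma/\ell$.
\item $\ex{Y^2}\le C\ell^2$.
\end{enumerate}
\end{proposition}

\section{Stein's method for an arbitrary face}
\label{sec:upper}
In this section, we bound $d_k$ from above. The first two steps of the proof follow the template of~\cite{zs}. The third step is where the arguments differ.

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{as}, every face $k$ satisfies
\[
d_k\le C\,\frac{\epsilon_k}{\delta_k}.
\]
More precisely, the cross term $g_k=\ex{W_kL_k}$ satisfies
\begin{equation}
\label{eq:refined}
d_k\asymp\epsilon_k+g_k\qquad\text{and}\qquad g_k\le C\max_{\vv s\in\mathcal S\setminus\F k}\frac{\sqrt{\epsilon_k\,p(\vv s)}}{\delta_k(\vv s)}.
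\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove Eq.~\eqref{eq:refined}. We drop the index $k$ from $\epsilon,\sigma,W,X,L,Z$ and $g$.

\textbf{Step 1: Stein equation and Taylor expansion.} Let $h\in\mathrm{Lip}(1)$. By~\cite[Lemma~1]{zs}, the solution of
\[
\tfrac12\sigma^2f''(x)-f'(x)=h(x)-\ex{h(Z)},\qquad f'(0)=0,
\]
satisfies $|f''|\le1$, and $f''$ is Lipschitz with constant $4/\sigma^2$. Setting the mean drift of $f(\epsilon W)$ to zero gives
\begin{align*}
0&=\epsilon\,\ex{f'(\epsilon W)(X+L)}+\tfrac12\epsilon^2\,\ex{f''(\epsilon W)(X+L)^2}+O(\epsilon^3)\\
&\ep{a}\epsilon^2\,\ex{\tfrac12\sigma^2f''(\epsilon W)-f'(\epsilon W)}+\epsilon\,\ex{f'(\epsilon W)L}+O(\epsilon^3),
\end{align*}
where (a) uses the independence of $X$ and $W$, the bound $|2XL+L^2|\le CL$, and $\ex L=\epsilon$. Thus,
\[
\ex{h(\epsilon W)}-\ex{h(Z)}=-\epsilon^{-1}\ex{f'(\epsilon W)L}+O(\epsilon).
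\]

\textbf{Step 2: Reduction to the cross term.} We always have $|f'(x)|\le x$, and $f'(x)=-x$ when $h(x)=x$. Therefore,
\begin{equation}
\label{eq:mean}
d_k=g+O(\epsilon)\qquad\text{and}\qquad\epsilon\,\ex W-\tfrac12\sigma^2=g+O(\epsilon).
\end{equation}
Moreover, $W$ takes values in a lattice $\alpha\mathbb Z$, where $\alpha$ depends only on $\cc k$. The density of $Z$ varies by a bounded factor over intervals of length $\epsilon\alpha$ in $\mathbb R_+$. Hence, $h(x)=\mathrm{dist}(x,\epsilon\alpha\mathbb Z)$ gives $d_k\ge\gamma\epsilon$. Together with Eq.~\eqref{eq:mean}, this yields $d_k\asymp\epsilon+g$.

\textbf{Step 3: Collapse when service is lost.} We use the following claim, which is proved in Appendix~\ref{app:claim} with the test function $Y^5/(W+Y)^2$.

\begin{claim}
\label{clm}
For every $\ell\ge1$, with $Y$ as in Proposition~\ref{prop:ssc},
\[
\ex{\frac{Y^5L}{(W+Y)^3}}+\frac1\ell\,\ex{\frac{Y^4}{(W+Y)^2}}\le C\epsilon\ell^2.
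\]
\end{claim}

Fix $\vv s\in\mathcal S\setminus\F k$ and take $\ell=1/\delta_k(\vv s)$. On the event $\{\vv D=\vv s\}$,
\[
W\lep{a}w_k+\sum_{j\sim k}w_j\lep{b}C+\sum_{j\sim k:\ \vv s\in\F j}w_j\lep{c}CY,
\]
where (a) follows from Eq.~\eqref{eq:dual}; (b) follows from Eq.~\eqref{eq:comp}; and (c) holds by Proposition~\ref{prop:ssc}(b), since the faces in the last sum have slack at least $1/\ell$ and so are not in $J$. Since also $L\ge\gamma$ on this event, Claim~\ref{clm} gives
\[
\ex{W^2\,\mathcal I(\vv D=\vv s)}\le C\epsilon/\delta_k(\vv s)^2,
\]
where $\mathcal I$ is the indicator function. For every face $i$ with $\vv s\notin\F i$, we have $\pr(\vv D=\vv s)\le C\,\ex{L_i}=C\epsilon_i$. Thus, $\pr(\vv D=\vv s)\le Cp(\vv s)$, and the Cauchy--Schwarz inequality gives
\[
\ex{WL\,\mathcal I(\vv D=\vv s)}\le C\sqrt{\epsilon\,p(\vv s)}/\delta_k(\vv s).
\]
Summing over $\vv s$ completes the proof.
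\end{proof}

\begin{remark}
In the setting of~\cite[Theorem~4]{zs}, $\delta_k$ is bounded away from zero. Under Assumption~\ref{as}, the error there is therefore of exact order $\epsilon_k$. In general, the mean workload under any policy is at least $\sigma_k^2/(2\epsilon_k)-C$, by comparison with a single-server queue~\cite{es}. By Eq.~\eqref{eq:mean}, MaxWeight is within $C/\delta_k$ of this bound for all faces simultaneously.
\end{remark}

\section{Change of measure for the mean and covariance}
\label{sec:cov}
State-space collapse says that the queue-length vector is small in certain directions. In this section, we show that it is as large as the slacks allow in every direction. The tool is the following lemma, proved in Appendix~\ref{app:tilt}. Part (b) rests on the known non-expansiveness of the MaxWeight dynamics. A pathwise bound of the same kind is given in~\cite{stg}.

\begin{lemma}
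\label{lem:tilt}
If $\norms{\bxi}\le\gamma$, there is a law $\pr^{\bxi}$ under which the arrivals are i.i.d., bounded by $A_{max}$, and have mean $\la+\bxi$, such that the following hold for every initial state $\vv q$.
\begin{enumerate}[(a)]
\item For every event $\mathcal E$ determined by the first $T$ time-slots,
\[
\pr_{\vv q}(\mathcal E)\ge\pr^{\bxi}_{\vv q}(\mathcal E)^2\exp(-T\norms{\bxi}^2/\sigma_0^2).
\]
\item Let $\vv r\in\mathcal R$. Let $\vv z$ and $\vv y$ be nonnegative combinations of normals of faces that contain $\vv r$, with $\norms{\vv y}\le1$. Then, for all $t$,
\[
\left(\mathbb E^{\bxi}_{\vv q}\norms{\Q(t)-\vv q-t\vv y}^2\right)^{1/2}\le2\norms{\vv q-\vv z}+t\norms{\la+\bxi-\vv r-\vv y}+C\sqrt t.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:cov}
Under Assumption~\ref{as}, for every queue $n$,
\[
1+\ex{Q_n}\asymp\sum_{j=1}^K\frac{c^{(j)}_n}{\epsilon_j}.
\]
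Moreover, in the positive semidefinite order,
\[
\vv I+\mathrm{Cov}(\Q)\asymp\vv I+\sum_{j=1}^K\frac{\cc j(\cc j)^\top}{\epsilon_j^2}.
\]
\end{theorem}

\begin{proof}
Denote the left and right sides of the last relation by $\vv V$ and $\vv G$.

\textbf{Step 1: Upper bounds.} Apply Proposition~\ref{prop:ssc}(b) and (d), with $\ell=\max(1,1/\epsilon_j)$ for a face $j$ and with $\ell=1$ for a sign constraint. Since all slacks are at most $C$, we get
\begin{equation}
\label{eq:w2}
\ex{w_j^2}\le C/\epsilon_j^2\quad(j\le K),\qquad\ex{w_j^2}\le C\quad(j>K).
\end{equation}
By Eq.~\eqref{eq:dual}, $\vv V\preceq C\vv G$ and $\ex{Q_n}\le C\sum_{j\le K}c_n^{(j)}/\epsilon_j$. The last sum is at least $\gamma$, because $\mathcal R$ is bounded and so some $c_n^{(j)}$ is positive.

\textbf{Step 2: Anti-concentration.} Fix $a>0$, a face $j$, and a unit vector $\vv v$ with $|\inner{\vv v}{\cc j}|\ge a$. We show that if $\ell=1/\epsilon_j\ge C_a$, then
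\begin{equation}
\label{eq:anti}
\pr\left(|\inner{\vv v}{\Q}-x|\ge\frac1{2\epsilon_j}\right)\ge\gamma_a\qquad\text{for every }x\in\mathbb R.
\end{equation}

Take $J$ and $Y$ at scale $\ell$, and let $T=\lceil\ell^2\rceil$. Lemma~\ref{lem:hoff} gives a point $\vv r$ on all faces in $J\cup\{j\}$ with $\norms{\vv r-\la}\le H/\ell$. With probability at least $1/2$, the initial state $\vv q$ has $Y(\vv q)\le C\ell$. For such a state, $\vv z=\sum_{i\in J}w_i\cc i$ satisfies $\norms{\vv q-\vv z}\le C\ell$.

Apply Lemma~\ref{lem:tilt}(b) with $\bxi=\vv y=M\cc j/\ell$, which is allowed when $\ell\ge CM$. At $t=T$, the bound is at most $C_1\ell$, where $C_1$ does not depend on $M$. Take $M=(2C_1+1)/a$. By Chebyshev's inequality, with $\pr^{\bxi}_{\vv q}$-probability at least $3/4$,
\[
|\inner{\vv v}{\Q(T)-\Q(0)}|\ge aM\ell-2C_1\ell=\ell.
\]
Since $T\norms{\bxi}^2\le2M^2$, Lemma~\ref{lem:tilt}(a) shows that this event has probability at least $\gamma_a$ in steady state. On this event, one of $\inner{\vv v}{\Q(0)}$ and $\inner{\vv v}{\Q(T)}$ is at distance at least $\ell/2$ from $x$. They have the same law, so Eq.~\eqref{eq:anti} follows.

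Taking $\vv v=\vv e_n$ and $x=0$ gives $1+\ex{Q_n}\ge\gamma/\epsilon_j$ whenever $c_n^{(j)}>0$, which proves the first assertion. Taking $x=\ex{\inner{\vv v}{\Q}}$ gives
\begin{equation}
\label{eq:var}
\vv v^\top\vv V\vv v\ge\gamma_a/\epsilon_j^2.
\end{equation}
Both bounds are trivial when $\ell<C_a$.

\textbf{Step 3: Uniformity in the direction.} List the faces by increasing slack. Keep those whose normal is not in the span of the earlier normals, and call them $j_1,\dots,j_d$. Let $\mu_m(\cdot)$ denote the $m$th largest eigenvalue, and let $m\le d$.

There is an $a>0$, depending only on $\mathcal S$, such that every unit vector $\vv v$ in the span of $\cc{j_1},\dots,\cc{j_m}$ has $|\inner{\vv v}{\cc{j_i}}|\ge a$ for some $i\le m$. By Eq.~\eqref{eq:var} and the min-max principle, $\mu_m(\vv V)\ge\gamma/\epsilon_{j_m}^2$. A vector orthogonal to $\cc{j_1},\dots,\cc{j_{m-1}}$ is orthogonal to every normal listed before $j_m$, so $\mu_m(\vv G)\le C/\epsilon_{j_m}^2$. For $m>d$, we have $\mu_m(\vv G)=1\le\mu_m(\vv V)$.

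Hence, $\vv G^{-1/2}\vv V\vv G^{-1/2}$ has determinant at least $\gamma$. By Step~1, its eigenvalues are at most $C$. Each of them is therefore at least $\gamma/C^{N-1}$.
\end{proof}

\begin{remark}
The two sums are the gradient and Hessian of $\la\mapsto-\sum_j\log\epsilon_j$. They are also the mean and covariance of $\sum_jE_j\cc j/\epsilon_j$ for independent standard exponentials $E_j$. Such product forms arise for proportional fairness~\cite{kklw} and, under conditions on the variances, for particular MaxWeight systems~\cite{jm}. Theorem~\ref{thm:cov} shows that they predict the order of the first two moments without any symmetry of the variances.
\end{remark}

\section{Exact order and a criterion for the exponential limit}
\label{sec:lower}
In this section, we identify what destroys the exponential approximation. It is a schedule that gives up face $k$ in favor of a face $j\sim k$, without giving up any other face that is much more loaded than $j$.

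\begin{proposition}
\label{prop:lower}
Let $j\sim k$.
\begin{enumerate}[(a)]
\item There is a constant $C_0\ge1$ such that $\epsilon_k\ge C_0\epsilon_j$ implies $d_k\ge\gamma\,\epsilon_k/\epsilon_j$.
\item Let $\kappa\in(0,1]$. Suppose that a schedule $\vv s\in\F j\setminus\F k$ lies on every face $i\ne k$ with $\epsilon_i<\kappa\epsilon_j$. Then $d_k\ge\gamma_\kappa\,\epsilon_k/\epsilon_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $k$ as before and let $\ell=1/\epsilon_j$. Theorem~\ref{thm:cov}, applied to a shared queue, gives $d_k\ge\epsilon\,\ex W-\sigma^2/2\ge\gamma\epsilon\ell-C$. This proves (a).

For (b), we must show that $d_k\ge\gamma_\kappa\epsilon\ell$. By (a) and $d_k\asymp\epsilon+g$, we may assume that
\[
\epsilon\ell\le C_0,\qquad g\le\epsilon\ell,
\]
and that $\ell$ exceeds a sufficiently large constant depending on $\kappa$. It suffices to show that $g\ge\gamma_\kappa\epsilon\ell$.

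\textbf{Step 1: Initial states.} Let $f(x)=((2\ell-x)^+)^2$. The increment of $f(W)$ is at most $f'(W)(X+L)+C\,\mathcal I(W\le3\ell)$, and its mean is zero. Hence,
\[
2\epsilon\ell\le2(2\epsilon\ell-g)\le2\,\ex{(2\ell-W)^+L}\le(4\epsilon\ell+C)\,\pr(W\le3\ell).
\]
Thus, $\pr(W\le3\ell)\ge\gamma\epsilon\ell$.

Take $J$ and $Y$ at scale $\ell/\kappa$. On $\{W\le3\ell\}$ we have $W+Y\le4Y$, so Claim~\ref{clm} gives $\ex{Y^2\,\mathcal I(W\le3\ell)}\le C_\kappa\epsilon\ell^3$. By Markov's inequality, after enlarging $C_\kappa$,
\begin{equation}
\label{eq:good}
\pr(W\le3\ell,\ Y\le C_\kappa\ell)\ge\gamma\epsilon\ell.
\end{equation}
Fix a state $\vv q$ in this event, and let $\vv z=\sum_{i\in J\setminus\{k\}}w_i\cc i$. Normals of faces have nonnegative inner products, so Eq.~\eqref{eq:dual} gives $w_k\le3\ell+\sum_{i>K}w_i$. By Proposition~\ref{prop:ssc}(b), $\norms{\vv q-\vv z}\le C_\kappa\ell$.

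\textbf{Step 2: Change of measure.} Lemma~\ref{lem:hoff} gives a point $\bnu$ on all faces in $J\cup\{j,k\}$ with $\norms{\bnu-\la}\le C/\ell$. Let
\[
a=\inner{\cc j}{\cc k},\qquad\vv u=\frac{a\,(\vv s-\bnu)}{b^{(k)}-\inner{\cc k}{\vv s}}.
\]
Then $a\ge\gamma$, $\norms{\vv u}\le C$ and $\inner{\cc k}{\vv u}=-a$. For a constant $M\ge1$ to be chosen, and $\ell\ge CM$, set
\[
\vv r=\bnu+\frac M\ell\vv u,\qquad\vv y=\frac M\ell\cc j,\qquad\bxi=\frac M\ell(\cc j+\vv u).
\]
The point $\vv r$ lies on the segment from $\bnu$ to $\vv s$. By the hypothesis on $\vv s$, it therefore lies on face $j$ and on all faces in $J\setminus\{k\}$. Also, $\la+\bxi-\vv r-\vv y=\la-\bnu$. Hence, Lemma~\ref{lem:tilt}(b) gives
\begin{equation}
\label{eq:track}
\mathbb E^{\bxi}_{\vv q}\left[(W(t)-aMt/\ell)^2\right]\le C_\kappa\ell^2\qquad\text{for }t\le T=\lceil\ell^2\rceil,
\end{equation}
where $C_\kappa$ does not depend on $M$. Since $\inner{\cc k}{\bxi}=0$, the variable $X(t)$ still has mean $-\epsilon$. The growth of the workload must therefore come from lost service.

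\textbf{Step 3: Accumulating the cross term.} Squaring Eq.~\eqref{eq:W}, summing, and using $W(0)\le3\ell$, we obtain
\[
2\sum_{t<T}W(t)L(t)\ge W(T)^2-C\ell^2-2\underbrace{\sum_{t<T}W(t)(X(t)+\epsilon)}_{\mathcal T}.
\]
Under $\pr^{\bxi}_{\vv q}$, the term $\mathcal T$ is a sum of martingale differences. By Eq.~\eqref{eq:track}, its second moment is at most $C_\kappa M^2\ell^4$. By Chebyshev's inequality, with probability at least $1/2$ we have both
\[
W(T)\ge(aM-C_\kappa)\ell\qquad\text{and}\qquad|\mathcal T|\le C_\kappa M\ell^2.
\]
Choose $M=M_\kappa$ so large that these imply $\sum_{t<T}W(t)L(t)\ge\ell^2$. Since $T\norms{\bxi}^2\le CM^2$, Lemma~\ref{lem:tilt}(a) shows that this last event has $\pr_{\vv q}$-probability at least $\gamma_\kappa$. The sum is always nonnegative, so stationarity and Eq.~\eqref{eq:good} yield
\[
Tg=\ex{\sum_{t<T}W(t)L(t)}\ge\gamma\epsilon\ell\cdot\gamma_\kappa\cdot\ell^2.
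\]
As $T\le2\ell^2$, we conclude that $g\ge\gamma_\kappa\epsilon\ell$.
\end{proof}

For many faces, a schedule as in part (b) is always available.

\begin{definition}
Face $k$ is \emph{regular} if the following holds for every $j\sim k$ and every $\bnu\in\F j\cap\F k$ with positive coordinates. Some schedule in $\F j\setminus\F k$ lies on all the faces through $\bnu$ that share no queue with face $k$.
\end{definition}

Face $k$ is regular in each of the following cases.
\begin{enumerate}[(i)]
\item It shares a queue with every other face, for example because $\cc k$ is strictly positive. Any vertex of $\F j$ outside $\F k$ will do.
\item At each point of $\F k$ with positive coordinates, the faces through the point have linearly independent normals. This holds if $\mathcal R$ is a simple polytope. We can then move from $\bnu$ off face $k$ while staying on the other faces through $\bnu$. So their intersection has a vertex outside $\F k$.
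\item The system is an $m\times m$ input-queued switch with $m\ge2$. The schedules are the partial matchings, and the faces are the rows and columns. If $k$ is a row and $j$ is a column, take a matching that covers column $j$ and every row except $k$. Columns are symmetric.
\end{enumerate}

\begin{theorem}
\label{thm:order}
Under Assumption~\ref{as}, every regular face $k$ satisfies
\[
d_W(\epsilon_kW_k,Z_k)\asymp\frac{\epsilon_k}{\delta_k}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $\delta_k\ge\epsilon_0/C_0$, the lower bound follows from $d_k\ge\gamma\epsilon_k$. Otherwise, $\delta_k=\epsilon_j$ for some $j\sim k$. By Proposition~\ref{prop:lower}(a), we may assume that $\epsilon_k<C_0\epsilon_j$.

Lemma~\ref{lem:hoff} gives a point $\bnu$ with positive coordinates on all faces of slack at most $C_0\epsilon_j$, including $j$ and $k$. Every face $i\ne k$ with $\epsilon_i<\epsilon_j$ passes through $\bnu$, and it shares no queue with face $k$ by the choice of $j$. By regularity, Proposition~\ref{prop:lower}(b) applies with $\kappa=1$.
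\end{proof}

\begin{remark}
Consider a switch of fixed size $m\ge2$ that satisfies Assumption~\ref{as}, with input loads $\rho_i$ and output loads $\rho_j'$. Theorems~\ref{thm:order} and~\ref{thm:cov} give
\[
d_{\mathrm{input}\ i}\asymp\frac{1-\rho_i}{1-\max_j\rho_j'},\qquad1+\ex{Q_{ij}}\asymp\frac1{1-\rho_i}+\frac1{1-\rho_j'}.
\]
The slacks of the other inputs appear in neither formula.
\end{remark}

We now remove the regularity condition. Define
\[
\chi_k=\max_{\vv s\in\mathcal S\setminus\F k}\frac{p(\vv s)}{\delta_k(\vv s)}.
\]
When $\epsilon_k\to0$, the condition $\chi_k\to0$ has the following meaning. Every schedule that leaves face $k$ and stays on a face $j\sim k$ must leave some face, possibly $k$ itself, whose slack is negligible compared with $\epsilon_j$.

\begin{theorem}
\label{thm:iff}
Fix any face $k$. Consider a sequence of arrival laws that satisfy Assumption~\ref{as} with the same $A_{max}$ and $\sigma_0$, and suppose that $\epsilon_k\to0$. Then the following are equivalent.
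\begin{enumerate}[(i)]
\item $2\epsilon_kW_k/\sigma_k^2$ converges in distribution to the exponential law with mean one.
\item $2\epsilon_k\ex{W_k}/\sigma_k^2\to1$.
\item $d_k\to0$.
\item $\chi_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (ii) and (iii) are equivalent by Eq.~\eqref{eq:mean}, and (iii) implies (i).

Suppose that (i) holds. Then $\epsilon_kW_k$ is tight. By Eq.~\eqref{eq:anti} with $\vv v=\cc k$ and $x=0$, the ratio $\epsilon_k/\epsilon_j$ is bounded for every $j\sim k$. Since $W_k\le w_k+\sum_{j\sim k}w_j$, Eq.~\eqref{eq:w2} shows that $\epsilon_kW_k$ has bounded second moments. Uniform integrability gives (ii).

Suppose that (iv) holds. Apply Proposition~\ref{prop:ssc} with $\ell=1/\epsilon_k$, so that $k\notin J$. By part (a), the intersection of the faces in $J$ (which is $\mathcal R$ if $J=\emptyset$) has a vertex $\vv s\notin\F k$. This schedule lies on every face of slack less than $\gamma\epsilon_k$, so $p(\vv s)\ge\gamma\epsilon_k$. If some $j\sim k$ had $\epsilon_j<\gamma\epsilon_k$, we would get $\chi_k>1$. Hence, eventually $\delta_k\ge\gamma\epsilon_k$, and Eq.~\eqref{eq:refined} gives
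\[
d_k\le C\epsilon_k+C\sqrt{\chi_k\,\epsilon_k/\delta_k}\le C\left(\epsilon_k+\sqrt{\chi_k}\right)\to0.
\]

Finally, suppose that (iv) fails. Along a subsequence, $\chi_k\ge\kappa>\epsilon_k$ for some fixed $\kappa\in(0,1]$. A maximizing schedule $\vv s$ has
\[
\delta_k(\vv s)\le p(\vv s)/\kappa\le\epsilon_k/\kappa<1.
\]
So $\delta_k(\vv s)=\epsilon_j$ for some $j\sim k$ with $\vv s\in\F j$. Since $p(\vv s)\ge\kappa\epsilon_j$, the schedule lies on every face of slack less than $\kappa\epsilon_j$. Proposition~\ref{prop:lower}(b) gives $d_k\ge\gamma_\kappa\epsilon_k/\epsilon_j\ge\gamma_\kappa\kappa$, and (iii) fails.
\end{proof}

\begin{remark}
Regularity cannot be dropped from Theorem~\ref{thm:order}. Let $\mathcal S$ consist of the points of $\mathbb Z_+^3$ with
\[
r_1\le1,\qquad r_1+r_2\le2,\qquad r_2+r_3\le2,\qquad r_3\le1.
\]
These inequalities define faces $1$ to $4$. Take $k=1$ and independent arrivals in $\{0,2\}$. Only face~2 shares a queue with face~1. The only schedule in $\F2\setminus\F1$ is $(0,2,0)$, and it also leaves face~4.

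For $\la=(1-\epsilon,1-\epsilon^2,1-\epsilon^2)$, we get $\chi_1=O(\epsilon)$. So $d_1\to0$, although $\epsilon_1/\delta_1\to\sqrt2$. For $\la=(1-\epsilon,1-\epsilon,1-\epsilon)$, we get $\chi_1\to1/\sqrt2$, so $d_1$ does not tend to zero. Thus, \emph{reducing} the traffic at the other two queues destroys the single-server limit of the first.
\end{remark}

\section{Conclusion}
For bounded arrivals with uniformly nondegenerate covariance, we have characterized the heavy-traffic sequences along which the workload of a face has its single-server exponential limit under MaxWeight. We have also found the exact order of the error for regular faces, and the order of the mean and covariance of the queue-length vector. We have not determined the exact order of the error for irregular faces, or the dependence of the constants on the size of the system.

\begin{thebibliography}{99}
\bibitem{bdf} A.~Braverman, J.~G. Dai and J.~Feng. Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models. \emph{Stochastic Systems}, 6, 2016.
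\bibitem{dgx} J.~G. Dai, P.~Glynn and Y.~Xu. Asymptotic product-form steady-state for generalized Jackson networks in multi-scale heavy traffic. arXiv:2304.01499.
\bibitem{es} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72, 2012.
\bibitem{gw} R.~E. Gaunt and N.~Walton. Stein's method for the single server queue in heavy traffic. \emph{Statistics \& Probability Letters}, 156, 2020.
\bibitem{gcd} J.~Guang, X.~Chen and J.~G. Dai. Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. arXiv:2401.14647.
\bibitem{gcdg} J.~Guang, X.~Chen, J.~G. Dai and P.~W. Glynn. Asymptotic product-form steady-state distribution for semimartingale reflecting Brownian motion in multi-scaling regime. arXiv:2503.19710.
\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.
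\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
\bibitem{transform} D.~Hurtado-Lange and S.~T. Maguluri. Transform methods for heavy-traffic analysis. arXiv:1811.05595.
\bibitem{nocrp} D.~Hurtado-Lange and S.~T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. \emph{Mathematics of Operations Research}, 47, 2022.
\bibitem{hvm} D.~Hurtado-Lange, S.~M. Varma and S.~T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821.
\bibitem{jm} P.~R. Jhunjhunwala and S.~T. Maguluri. Heavy traffic joint queue length distribution without resource pooling. arXiv:2206.06504.
\bibitem{kklw} W.~N. Kang, F.~P. Kelly, N.~H. Lee and R.~J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. \emph{Annals of Applied Probability}, 19, 2009.
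\bibitem{mbs} S.~T. Maguluri, S.~K. Burle and R.~Srikant. Optimal heavy-traffic queue length scaling in an incompletely saturated switch. arXiv:1611.00745.
\bibitem{ms} S.~T. Maguluri and R.~Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stochastic Systems}, 6, 2016.
\bibitem{stg} A.~Sharifnassab, J.~N. Tsitsiklis and S.~J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.
\bibitem{stolyar} A.~L. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. \emph{Annals of Applied Probability}, 14, 2004.
\bibitem{te} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37, 1992.
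\bibitem{zs} X.~Zhou and N.~Shroff. A note on Stein's method for heavy-traffic analysis. arXiv:2003.06454.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proofs of Lemma~\ref{lem:hoff} and Proposition~\ref{prop:ssc}}
\label{app:ssc}

\begin{proof}[Proof of Lemma~\ref{lem:hoff}]
If the faces in a set $J$ have no common point, then $\max_{j\in J}(b^{(j)}-\inner{\cc j}{\vv r})$ has a positive minimum over the compact set $\mathcal R$. Take $\epsilon_0$ smaller than these finitely many minima. Then the faces in the statement have a common point.

Hoffman's bound~\cite{hoffman} states that the distance from a point $\vv x$ to a nonempty polyhedron $\{\vv r:\vv B\vv r\le\vv b\}$ is at most $C_{\vv B}\norms{(\vv B\vv x-\vv b)^+}_\infty$. Applying it to $\la$ and to each of the finitely many nonempty intersections of faces gives $H$. Finally, decrease $\epsilon_0$ so that $H\epsilon_0<\sigma_0^2/A_{max}$. Then $\bnu$ has positive coordinates.
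\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ssc}]
Let $\eta_m=\epsilon_0\ell^{-1}(4H)^{-m}$. One of the $K+1$ intervals $[\eta_{m+1},\eta_m)$, $0\le m\le K$, contains none of the $K$ slacks. For this $m$, let $\eta=\eta_m$ and $J=\{j\le K:\epsilon_j<\eta\}$. Then $\gamma/\ell\le\eta\le1/\ell$, and all slacks in $J$ are less than $\eta/(4H)$.

Lemma~\ref{lem:hoff} gives a point $\bnu$ on the faces in $J$ with $\norms{\bnu-\la}\le\eta/4$. If $J=\emptyset$, we take $\bnu=\la$, and the cone is $\{0\}$. Since $\lambda_n>\epsilon_0\ge\eta$, we have
\begin{equation}
\label{eq:gap}
b^{(j)}-\inner{\cc j}{\bnu}\ge3\eta/4\qquad\text{for all }j\notin J,\ j\le K+N.
\end{equation}
This proves (a).

For (b), fix once and for all a point $\bnu_J$ as in (a) for each of the finitely many sets $J$ that admit one. The function $\vv q\mapsto\max_{\vv s\in\mathcal S}\inner{\vv q}{\vv s-\bnu_J}$ is $C$-Lipschitz and vanishes on the cone, so it is at most $C\norms{\vv q_\perp}$. By Eq.~\eqref{eq:dual}, it is at least $\gamma\sum_{j\notin J}w_j$.

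For (c), we follow the drift argument of~\cite{es,ms,nocrp}, with $\bnu$ in place of the limit point. We have
\begin{align*}
\inner{\Q_\perp}{\vv S-\la}&=\inner{\Q}{\vv S-\bnu}-\inner{\Q_\parallel}{\vv S-\bnu}+\inner{\Q_\perp}{\bnu-\la}\\
&\gep{a}\frac{3\eta}4\sum_{j\notin J}w_j-\frac\eta4\norms{\Q_\perp}\gep{b}\frac\eta2\norms{\Q_\perp},
\end{align*}
where (a) uses Eqs.~\eqref{eq:dual} and~\eqref{eq:gap}, together with $\inner{\cc j}{\vv S-\bnu}\le0$ for $j\in J$; and (b) holds because $\sum_{j\in J}w_j\cc j$ lies in the cone.

Taking the positive part does not increase the distance to $\Q_\parallel(t)\ge0$. Thus, $\norms{\Q_\perp(t+1)}\le\norms{\Q_\perp(t)+\A(t)-\vv S(t)}$, and so $\ex{\Delta(Y^2)\mid\Q}\le C-\eta\norms{\Q_\perp}$. Using $\Delta Y\le\Delta(Y^2)/(2Y)$, $\norms{\Q_\perp}\ge Y-\ell$ and $\eta\ell\le1$, we obtain
\[
\ex{\Delta Y\mid\Q}\le C/Y-\eta/2.
\]
The increments are bounded because $Y(\cdot)$ is $1$-Lipschitz.

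For (d), we have $\Delta(Y^3)\le3Y^2\Delta Y+CY$. Setting the mean drift to zero and using (c) gives $\ex{Y^2}\le C\ell\,\ex Y\le C\ell\,\ex{Y^2}^{1/2}$.
\end{proof}

\section{Proof of Claim~\ref{clm}}
\label{app:claim}

\begin{proof}
We first show that the workload is rarely small. The increments of $W$ are bounded and $\ell\ge1$, so Taylor's theorem gives
\[
\Delta\log(W+\ell)\le\frac{X+L}{W+\ell}-\gamma\frac{(X+L)^2}{(W+\ell)^2}\le\frac X{W+\ell}-\gamma\frac{X^2}{(W+\ell)^2}+\frac{CL}\ell.
\]
The left side has mean zero. Since $X$ is independent of $W$, with $\ex X<0$ and $\ex{X^2}\ge\sigma_0^2$, we get
\begin{equation}
\label{eq:small}
\ex{(W+\ell)^{-2}}\le C\epsilon/\ell.
\end{equation}

Now let $\Phi(x,y)=y^5/(x+y)^2$ for $x\ge0$ and $y\ge1$. Then
\[
\Phi_x=-\frac{2y^5}{(x+y)^3},\qquad\frac{3y^4}{(x+y)^2}\le\Phi_y\le\frac{5y^4}{(x+y)^2},
\]
and all second derivatives are at most $Cy^3/(x+y)^2$ in absolute value. Along the segment joining two consecutive values of $(W,Y)$, both $y$ and $x+y$ change by at most a constant factor. We set the mean drift of $\Phi(W,Y)$ to zero. Taylor's theorem, Eq.~\eqref{eq:W} and Proposition~\ref{prop:ssc}(c) give
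\begin{multline*}
2\,\ex{\frac{Y^5L}{(W+Y)^3}}+\frac{3\gamma}\ell\,\ex{\frac{Y^4}{(W+Y)^2}}\\
\le\underbrace{2\epsilon\,\ex{\frac{Y^5}{(W+Y)^3}}}_{\mathcal T_1}+\underbrace{C\,\ex{\frac{Y^3}{(W+Y)^2}}}_{\mathcal T_2}.
\end{multline*}
By Proposition~\ref{prop:ssc}(d), $\mathcal T_1\le2\epsilon\,\ex{Y^2}\le C\epsilon\ell^2$. For $\mathcal T_2$, we have
\begin{align*}
\mathcal T_2&\lep{a}\frac\gamma\ell\,\ex{\frac{Y^4}{(W+Y)^2}}+C'\ell^3\,\ex{(W+\ell)^{-2}}\\
&\lep{b}\frac\gamma\ell\,\ex{\frac{Y^4}{(W+Y)^2}}+C\epsilon\ell^2,
\end{align*}
where (a) uses $CY^3\le\gamma Y^4/\ell+C'\ell^3$ and $Y\ge\ell$; and (b) is Eq.~\eqref{eq:small}. Moving the first term to the left side proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:tilt}}
\label{app:tilt}

\begin{proof}
Give each $\A(t)$ the density $1+\inner{\Sigma^{-1}\bxi}{\A(t)-\la}$ with respect to its original law, and leave the tie-breaking unchanged. The density is positive when $\norms{\bxi}\le\gamma$, it has mean one, and it shifts the mean of $\A(t)$ by $\bxi$. The likelihood ratio over $T$ time-slots has second moment
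\[
(1+\bxi^\top\Sigma^{-1}\bxi)^T\le\exp(T\norms{\bxi}^2/\sigma_0^2).
\]
Part (a) follows from the Cauchy--Schwarz inequality.

For (b), let $\vv x(t)=\Q(t)-\vv z-t\vv y$. Since $\vv z+(t+1)\vv y\ge0$, we have
\[
\norms{\vv x(t+1)}\le\norms{\vv x(t)+\A(t)-\vv S(t)-\vv y}.
\]
Over $\mathcal R$, the schedule $\vv S(t)$ maximizes $\inner{\Q(t)}{\cdot}$, and the point $\vv r$ maximizes $\inner{\vv z+t\vv y}{\cdot}$. Hence, $\inner{\vv x(t)}{\vv r-\vv S(t)}\le0$.

Let $a_t=(\mathbb E^{\bxi}_{\vv q}\norms{\vv x(t)}^2)^{1/2}$ and $\beta=\norms{\la+\bxi-\vv r-\vv y}$. Expanding the square gives
\[
a_{t+1}^2\le a_t^2+2\beta a_t+C\le(a_t+\beta)^2+C.
\]
By induction, $a_t\le\norms{\vv q-\vv z}+t\beta+\sqrt{Ct}$. The triangle inequality now gives (b).
\end{proof}

\end{document}
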